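# Self-acceleration of operator splitting for strict feasibility and infeasibility detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Douglas-Rachford splitting, with no momentum, averaging, restarts or tuning, is an accelerated method for strictly feasible convex feasibility problems. For any two closed convex sets with Slater condition number $\chi$, the error halves every $\lceil 24\chi\rceil$ iterations. Alternating projections can need order $\chi^2$ iterations, and no method that combines projections linearly can improve on order $\chi$. Convergence is asymptotically faster than every linear rate, and it is finite for an affine set that meets the interior of an arbitrary convex set. If only the relative interiors meet, the asymptotic rate is no worse than that of the affine hulls. The same mechanism governs the homogeneous embedding used by the solver SCS. On every stably infeasible quadratic cone program, over any pointed cone, the embedding converges linearly to a valid certificate, at the accelerated rate when there is no objective. Splitting without the embedding can be exponentially slower, even on well-conditioned problems with one variable.

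## 1 Introduction

A convex feasibility problem asks for a point in the intersection of two closed convex sets $\mathcal A$ and $\mathcal B$. It is *strictly feasible* if some $z\in\mathcal A$ is the center of a ball of radius $\rho>0$ contained in $\mathcal B$. For a method started at $w^0$, its condition number is $\chi=\|w^0-z\|/\rho$. In this paper we show that Douglas-Rachford (DR) splitting reaches relative accuracy $\epsilon$ on such a problem in $O(\chi\log(1/\epsilon))$ iterations. The result holds for arbitrary convex sets, but our motivation is the detection of *infeasibility* in quadratic cone programs (QCPs).

O'Donoghue [17], extending [18], applied DR splitting to a maximal monotone version of the homogeneous embedding of Andersen and Ye [1]. The resulting algorithm underlies the solver SCS and was recently generalized in [4]. Solvers that do not use an embedding extract certificates from diverging iterates [2, 5, 13, 19]. On the random infeasible problems of [17] the embedding needed about fifty times fewer iterations than that approach. The theory in [17] does not account for this gap. It gives a sublinear rate, and it allows a pathological limit that is neither a solution nor a certificate.

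Our starting point is that the embedding of an infeasible problem is essentially a *strictly feasible* problem, whose unknown is the certificate. DR splitting is known to converge linearly when the relative interiors of two sets meet [10, 21], and local results for cone programs appear in [11]. The standard argument combines an error bound with firm nonexpansiveness. It gives a halving time proportional to the *square* of the error bound constant, which here means order $\chi^2$. For two subspaces the square is unavoidable [6]. Linear dependence on the condition number has been obtained by changing the algorithm, for instance by restarts [3], smoothing [23], or averaging optimistic steps [25].

We show that under strict feasibility no change is needed (Theorem 3.1), and that the resulting dependence on $\chi$ is optimal (Proposition 3.2). For general sets whose relative interiors meet, the square applies only to the angle between the affine hulls, and corners and curvature never worsen the asymptotic rate (Theorem 3.3). Finite termination under strict feasibility was known for an affine set and a polyhedron, and for special pairs such as a hyperplane and an epigraph [8, 9, 24]. We prove it for an affine set and any convex set, including the semidefinite cone (Theorem 3.4).

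We then analyze the algorithm of [17] exactly as stated there. For infeasible QCPs we give an explicit, global, dimension-free linear rate (Theorem 4.2) and exclude the pathological limit (Theorem 4.3). Finally, we exhibit problems on which the embedding needs $O(\log(1/\epsilon))$ iterations, while no linear combination of the first $\Omega(1/\epsilon)$ diverging iterates is a certificate (Theorem 5.1).

Two ingredients are borrowed. An interior point makes the normal vectors along the iteration summable, as in the relaxation method [14]. We also compare each iterate with all earlier ones, a device from last-iterate analysis [22]. The new step is that for DR splitting these comparisons add up to an exact identity, in which the first power of the normal vectors controls the squared error.

## 2 Operator splitting preliminaries

All norms are Euclidean or spectral. For maximal monotone operators $F$ and $G$ on $\mathbb R^d$, DR splitting is the iteration

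$$
\tilde u^k=(I+F)^{-1}w^k,\qquad u^k=(I+G)^{-1}(2\tilde u^k-w^k),\qquad w^{k+1}=w^k+u^k-\tilde u^k. \tag{1}
$$

We use the following standard facts [7]. The vectors $\tilde u^k$ and $u^k$ are nonexpansive functions of $w^k$. If $F+G$ has a zero, as it will in §§2–4, then $w^k$ converges to a fixed point $w^\infty$. With $e^k=w^{k+1}-w^k$ and $\delta_k=\|w^k-w^\infty\|$, we have

$$
\delta_{k+1}^2+\|e^k\|^2\le\delta_k^2. \tag{2}
$$

We say that the iteration has *halving time* $T$ if $\delta_{k+N}\le\delta_k/2$ for all $k$ and all positive integers $N\ge T$. Since $\delta_k$ is nonincreasing,

$$
\sum_{j>k}\delta_j^2\le\Theta\,\delta_k^2\ \text{ for all }k\quad\Longrightarrow\quad\text{halving time }4\Theta. \tag{3}
$$

### 2.1 Points and forces

A *decomposition* of the iteration consists of *points* $\tilde p^k,p^k$ and *forces* $\tilde f^k,f^k$ that satisfy

$$
w^k=\tilde p^k+\tilde f^k,\qquad p^k=\tilde p^k+e^k,\qquad f^k=\tilde f^k+e^k.
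$$

One decomposition has $\tilde p^k=\tilde u^k$ and $p^k=u^k$. Others arise by exchanging a fixed set of coordinates between points and forces. In every case $w^{k+1}=\tilde p^k+f^k=p^k+\tilde f^k$, and expanding the product gives

$$
\langle f^k,p^k\rangle-\langle\tilde f^k,\tilde p^k\rangle=\langle e^k,w^k+e^k\rangle. \tag{4}
$$

Consequently, for any $z\in\mathbb R^d$,

$$
\|w^k-z\|^2-\|w^{k+1}-z\|^2-\|e^k\|^2=2\langle f^k,z-p^k\rangle-2\langle\tilde f^k,z-\tilde p^k\rangle, \tag{5}
$$

since both sides equal $2\langle e^k,z-w^{k+1}\rangle$.

### 2.2 A summation identity

We test the forces at time $i$ against the points at time $j$ by defining

$$
\Gamma_{ij}=\langle f^i,p^j-p^i\rangle-\langle\tilde f^i,\tilde p^j-\tilde p^i\rangle .
$$

**Lemma 2.1.** *For every decomposition and every $N\ge1$,*

$$
\sum_{j=1}^{N}\|w^j-w^N\|^2+\sum_{j=0}^{N-1}j\|e^j\|^2+2\!\!\sum_{0\le j<i<N}\!\!\Gamma_{ij}
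=2\sum_{j=0}^{N-1}\langle f^j,\;w^j+w^{j+1}-w^0-w^N\rangle .
$$

*Proof.* Apply (5) at time $i$ with $z=\tilde p^j$. Since $p^j=\tilde p^j+e^j$, this gives

$$
2\Gamma_{ij}=\|w^i-\tilde p^j\|^2-\|w^{i+1}-\tilde p^j\|^2-\|e^i\|^2+2\langle f^i,e^j\rangle .
$$

Now sum over $0\le j<i<N$. For fixed $j$ the first two terms telescope in $i$. Because $\tilde p^j=w^{j+1}-f^j$, they leave

$$
\|f^j\|^2-\|w^N-w^{j+1}+f^j\|^2=-\|w^{j+1}-w^N\|^2+2\langle f^j,w^{j+1}-w^N\rangle .
$$

For fixed $i$ the last two terms sum over $j$ to $-i\|e^i\|^2+2\langle f^i,w^i-w^0\rangle$. Adding these contributions gives the identity. ∎

The next lemma is the form of the identity that we use when there are equality constraints or an objective.

**Lemma 2.2.** *Suppose that there are numbers $g_k,\mu,\nu,\Lambda\ge0$ such that for all $k<N$,*

$$
\Big\|\sum_{j=k}^{N-1}f^j\Big\|\le\sum_{j=k}^{N-1}g_j+\nu\|w^N-w^k\|,\qquad
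\sum_{j\ge k}g_j\le\mu\delta_k,\qquad
2\!\!\sum_{k\le j<i<N}\!\!\Gamma_{ij}\ge-\Lambda\delta_k^2 .
$$

*Then the iteration has halving time $8(14\mu+10\nu+8\nu^2+\Lambda)$.*

*Proof.* The hypotheses are invariant under a shift of time, so it suffices to verify (3) at $k=0$. Put $D=\delta_0$ and $S=\sum_{j=1}^N\|w^j-w^N\|^2$. In Lemma 2.1 write

$$
w^j+w^{j+1}-w^0-w^N=\big[2(w^{j+1}-w^N)-e^j\big]+(w^N-w^0).
$$

By (2), the bracket has norm at most $5D$, and $\sum_j\|e^j\|^2\le D^2$. By hypothesis, $\|f^j\|\le g_j+\nu\|e^j\|$ and $\|\sum_{j<N}f^j\|\le(\mu+2\nu)D$. The Cauchy-Schwarz inequality therefore gives

$$
S\le10\mu D^2+4\nu D\sqrt S+2\nu D^2+4(\mu+2\nu)D^2+\Lambda D^2 .
$$

Since $4\nu D\sqrt S\le S/2+8\nu^2D^2$, we obtain $S\le2(14\mu+10\nu+8\nu^2+\Lambda)D^2$. Let $N\to\infty$ and use Fatou's lemma. ∎

### 2.3 Geometric decay

To study the limit we extract an exactly geometric mode from a sequence that decays at a geometric rate. The weights $\alpha_k$ in the proof are a device of Patterson [20].

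**Lemma 2.3.** *Let $g_k\ge0$ be summable, and put $\zeta_k=\sum_{j\ge k}g_j$ and $r=\limsup\zeta_k^{1/k}$. Suppose that*

$$
w^{k+1}=Ww^k+O(g_k),\qquad W=(I+R)/2,\qquad R\text{ orthogonal}.
$$

*Let $\Pi$ be the projector onto $\ker(W-I)$. Call a scalar or vector sequence* admissible *if it has the form $a^k=B(w^k-w^\infty)+O(\zeta_k)$ for a fixed matrix $B$.*

*(a) We have $\Pi(w^k-w^\infty)=O(\zeta_k)$. Moreover, there are weights $h_0,\dots,h_\ell\ge0$ that sum to one such that $\sum_ih_ia^{k+i}=O(\zeta_k)$ for every admissible sequence.*

*(b) If $0<r<1$, there is a linear map $\mathbf E$ from admissible sequences to scalars or vectors with the following properties.*

1. *It commutes with matrices, and $\mathbf Ea$ lies in every closed convex cone that contains all the $a^k$.*
2. *Its value on the shifted sequence $(a^{k+1})$ is $r\,\mathbf Ea$.*
3. *$\mathbf Ea=0$ whenever $a^k=o(\zeta_k)$, and $\mathbf Eg>0$.*

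*Proof.* (a) The first claim follows by summing $\Pi w^{j+1}-\Pi w^j=O(g_j)$ over $j\ge k$.

The matrix $W$ is normal and its eigenvalues satisfy $|\lambda-1/2|=1/2$. So every eigenvalue $\lambda\ne1$ is zero or nonreal. Each such $\lambda$ is a root of a nonzero polynomial with nonnegative coefficients. This is clear for $\lambda=0$, and for nonreal $\lambda$ the number $-1$ is a nonnegative combination of two consecutive powers of $\lambda$. Let $h(t)=\sum h_it^i$ be the product of these polynomials, scaled so that $h(1)=1$. Then $h(W)=\Pi$. Since $Ww^\infty=w^\infty$,

$$
\sum_ih_i(w^{k+i}-w^\infty)=\Pi(w^k-w^\infty)+O(\zeta_k)=O(\zeta_k).
$$

(b) Put $\alpha_0=1$ and $\alpha_k=(1+1/J)\alpha_{k-1}/r$. Here the counter $J$ starts at one and is incremented after each $k$ with $\alpha_k\zeta_k\ge1$. If $J$ were eventually constant, then $\limsup(\alpha_k\zeta_k)^{1/k}>1$, which would force another increment. Hence $J\to\infty$ and $\alpha_{k-1}/\alpha_k\to r$. It follows that $Z(t)=\sum_kt^k\alpha_k\zeta_k$ is finite for $0<t<1$ and tends to infinity as $t\uparrow1$. Define

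$$
\mathbf Ea=\lim_{t}\ \frac1{Z(t)}\sum_kt^k\alpha_k\sum_ih_ia^{k+i},
$$

where the limit is along a fixed free ultrafilter on a sequence $t\uparrow1$. The limit exists because the expression is bounded, by (a).

Property 1 is immediate. Sequences that are $o(\zeta_k)$ are sent to zero because $Z(t)\to\infty$. Property 2 follows by reindexing, since $\alpha_{k-1}/\alpha_k\to r$. Finally, $g_k=\zeta_k-\zeta_{k+1}$, so the same reindexing gives $\mathbf Eg=h(r)(1-r)>0$. ∎

Suppose that $\tilde f^k$ is admissible. Then so are $f^k$, $\tilde p^k-w^\infty$ and $p^k-w^\infty$. We write $\mathbf E\tilde p$ and $\mathbf Ep$ for the values of $\mathbf E$ on these last two *centered* sequences.

**Lemma 2.4.** *If $\langle\mathbf Ef,\mathbf Ep\rangle\ge0\ge\langle\mathbf E\tilde f,\mathbf E\tilde p\rangle$, then all four of these vectors are zero.*

*Proof.* Let $\bar w=\mathbf E(w^k-w^\infty)$, so that $\mathbf Ee=(r-1)\bar w$. The four vectors satisfy the linear relations that define a decomposition, so (4) applies to them:

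$$
0\le\langle\mathbf Ef,\mathbf Ep\rangle-\langle\mathbf E\tilde f,\mathbf E\tilde p\rangle=-r(1-r)\|\bar w\|^2 .
$$

Thus $\bar w=\mathbf Ee=0$, and $\mathbf Ep=\mathbf E\tilde p=-\mathbf E\tilde f=-\mathbf Ef$. The first hypothesis now reads $-\|\mathbf Ef\|^2\ge0$. ∎

## 3 Douglas-Rachford splitting for convex feasibility

Let $\mathcal A,\mathcal B\subseteq\mathbb R^d$ be closed convex sets that intersect, and let $F$ and $G$ be their normal cone operators. We take the points to be the two projections,

$$
\tilde p^k=\Pi_{\mathcal A}(w^k),\qquad p^k=\Pi_{\mathcal B}(2\tilde p^k-w^k).
$$

The forces are then normal vectors:

$$
\langle\tilde f^k,z'-\tilde p^k\rangle\le0\ \ \text{for } z'\in\mathcal A,\qquad
\langle f^k,z'-p^k\rangle\ge0\ \ \text{for } z'\in\mathcal B. \tag{6}
$$

In particular $\Gamma_{ij}\ge0$ for all $i,j$. By (5), the distance from $w^k$ to any point of $\mathcal A\cap\mathcal B$ is nonincreasing, so $\delta_k\le2\operatorname{dist}(w^k,\mathcal A\cap\mathcal B)$.

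### 3.1 Strictly feasible problems

**Theorem 3.1.** *Suppose that $\mathcal B$ contains the ball of radius $\rho$ about some $z\in\mathcal A$, and let $\chi=\|w^0-z\|/\rho$. Then $w^\infty\in\mathcal A\cap\mathcal B$, and DR splitting has halving time $24\chi$.*

*Proof.* Taking $z'=z-\rho f^k/\|f^k\|$ in (6) shows that $\langle f^k,z-p^k\rangle\ge\rho\|f^k\|$. Summing (5) then gives

$$
\sum_{j\ge k}\|f^j\|\le\frac{\|w^k-z\|^2-\|w^\infty-z\|^2}{2\rho}\le\chi\delta_k. \tag{7}
$$

So $f^k\to0$. As $e^k\to0$, both $\tilde p^k$ and $p^k$ tend to $w^\infty$, which therefore lies in both sets. Since $\Gamma_{ij}\ge0$, Lemma 2.1 gives

$$
\sum_{j=1}^N\|w^j-w^N\|^2\le2\chi\delta_0(3\delta_0+\delta_N).
$$

Letting $N\to\infty$ yields $\sum_{j>0}\delta_j^2\le6\chi\delta_0^2$. The same argument applies from any time $k$, and (3) completes the proof. ∎

For comparison, take $\mathcal A=\mathbb R\times\{0\}$ and $\mathcal B=\{x\mid x_1\sin\phi\ge x_2\cos\phi\}$, with $z=(1,0)$ and $w^0=(-1,0)$. Then $\chi=2/\sin\phi$, and each cycle of alternating projections multiplies the error by exactly $1-4/\chi^2$.

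### 3.2 Optimality

A *span method* starts at the origin and repeatedly projects onto $\mathcal A$ or $\mathcal B$. Each point that it projects or outputs is a linear combination of earlier projections. This class includes DR splitting and its relaxed, averaged, restarted and Anderson-accelerated variants. The following construction adapts the chain used for linear equations in [15].

**Proposition 3.2.** *For each even $d$ there is a strictly feasible problem in $\mathbb R^d$, with $\mathcal A$ affine and $\chi=4d$, on which every span method needs more than $\chi/8$ projections to halve the distance to $\mathcal A\cap\mathcal B$.*

*Proof.* Let

$$
\mathcal A=\{x\mid x_1=1,\ x_2=x_3,\ \dots,\ x_{d-2}=x_{d-1}\},\qquad V=\{x\mid x_1=x_2,\ \dots,\ x_{d-1}=x_d\}.
$$

Let $\mathcal B$ consist of the points within distance $\rho=1/(4\sqrt d)$ of $V$. With $z=(1,\dots,1)$ we have $\chi=4d$, and the initial distance to $\mathcal A\cap\mathcal B$ is at most $\sqrt d$.

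Every $x\in\mathcal B$ satisfies $\sum_i|x_{2i-1}-x_{2i}|\le\rho\sqrt d=1/4$. So all coordinates of any point of $\mathcal A\cap\mathcal B$ are at least $3/4$.

The point $\Pi_{\mathcal B}(x)$ lies on the segment from $x$ to $\Pi_V(x)$. Hence both projections map vectors supported on the first $j$ coordinates to vectors supported on the first $j+1$. After at most $d/2$ projections, the last $d/2$ coordinates of the output are still zero. Its distance to $\mathcal A\cap\mathcal B$ is then at least $\frac34\sqrt{d/2}>\frac12\sqrt d$. ∎

This is a statement about general convex sets. For linear inequalities accessed by matrix-vector products, specialized methods use fewer queries [12].

### 3.3 Sets with empty interior

Let $U$ and $V$ be the subspaces parallel to the affine hulls of $\mathcal A$ and $\mathcal B$. Their *Friedrichs angle* $\theta\in(0,\pi/2]$ is defined as follows: $\cos\theta$ is the largest value of $\langle u,v\rangle$ over vectors $u\in U$, $v\in V$ that have norm at most one and are orthogonal to $U\cap V$.

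We need two known facts [6]. First, $U^\perp$ and $V^\perp$ have the same Friedrichs angle. Second, the DR matrix of the two subspaces,

$$
W=\tfrac12\big(I+(2\Pi_V-I)(2\Pi_U-I)\big),
$$

satisfies $\|W-\Pi\|=\cos\theta$, where $\Pi$ is the projector onto $\ker(W-I)$.

**Theorem 3.3.** *Suppose that $\mathcal A$ and $\mathcal B$ each contain the ball of radius $\rho$ about $z$ within their own affine hull, and let $\chi=\|w^0-z\|/\rho$. Then DR splitting has halving time*

$$
224\Big(\frac{\chi}{\sin\theta}+\frac1{\sin^2\theta}\Big),
$$

*and $\limsup_k\delta_k^{1/k}\le\cos\theta$.*

For two subspaces the rate $\cos\theta$ is attained. If one set has nonempty interior then $\cos\theta=0$, so convergence is faster than every linear rate.

*Proof.* The component of $w^0-z$ orthogonal to $U+V$ is preserved by the iteration and affects neither projection. We may therefore assume that $U+V=\mathbb R^d$. Put $g_k=\|\Pi_U\tilde f^k\|+\|\Pi_Vf^k\|$. Arguing as for (7), with both balls, we get

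$$
\langle f^k,z-p^k\rangle-\langle\tilde f^k,z-\tilde p^k\rangle\ge\rho g_k,\qquad \zeta_k=\sum_{j\ge k}g_j\le\chi\delta_k. \tag{8}
$$

*Halving time.* Since $U^\perp\cap V^\perp=\{0\}$, we have $\|v-u\|\ge\|v\|\sin\theta$ for all $u\in U^\perp$ and $v\in V^\perp$. Apply this to $u=\Pi_{U^\perp}\sum\tilde f^j$ and $v=\Pi_{V^\perp}\sum f^j$, where the sums run over $k\le j<N$. Because $f^j-\tilde f^j=e^j$, we have $\|v-u\|\le\|w^N-w^k\|+\sum g_j$. Hence

$$
\Big\|\sum_{j=k}^{N-1}f^j\Big\|\le\frac{2}{\sin\theta}\sum_{j=k}^{N-1}g_j+\frac{\|w^N-w^k\|}{\sin\theta}.
$$

Lemma 2.2, with $\mu=2\chi/\sin\theta$, $\nu=1/\sin\theta$ and $\Lambda=0$, gives the halving time. The same inequality shows that $f^k\to0$, so $w^\infty\in\mathcal A\cap\mathcal B$.

*Asymptotic rate.* Translate so that $w^\infty=0$, which makes the affine hulls equal to $U$ and $V$. Then

$$
\tilde p^k=\Pi_Uw^k+O(g_k),\qquad p^k=\Pi_V(2\tilde p^k-w^k)+O(g_k).
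$$

So $w^{k+1}=Ww^k+O(g_k)$, and $\tilde f^k$ is admissible. By (8) and the first part, $r=\limsup\zeta_k^{1/k}<1$.

Suppose that $r>0$. For fixed $z'\in\mathcal B$, inequality (6) gives

$$
\langle f^k,z'\rangle\ge\langle\Pi_Vf^k,p^k\rangle=o(\zeta_k),
$$

so $\langle\mathbf Ef,z'\rangle\ge0$. Taking $z'=p^j$ and applying $\mathbf E$ in the index $j$ gives $\langle\mathbf Ef,\mathbf Ep\rangle\ge0$. In the same way $\langle\mathbf E\tilde f,\mathbf E\tilde p\rangle\le0$. Lemma 2.4 now shows that $\mathbf Ef=\mathbf E\tilde f=0$. But applying $\mathbf E$ to the first inequality in (8) gives $\langle\mathbf Ef-\mathbf E\tilde f,z\rangle\ge\rho\,\mathbf Eg>0$, a contradiction.

Hence $\zeta_k^{1/k}\to0$. The claim follows, because $\Pi w^k=O(\zeta_k)$ and

$$
\|(I-\Pi)w^{k+1}\|\le\cos\theta\,\|(I-\Pi)w^k\|+O(\zeta_k).\qquad∎
$$

### 3.4 Finite termination

**Theorem 3.4.** *If $\mathcal A$ is affine and meets the interior of $\mathcal B$, then $w^k=w^\infty\in\mathcal A\cap\mathcal B$ for all large $k$.*

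*Proof.* We keep the notation of the last proof, with $w^\infty=0$ and $\mathcal A=U$. Now $g_k=\|f^k\|$ and $w^{k+1}=\Pi_Uw^k+f^k$. Therefore

$$
\Pi_Uw^k=-\sum_{j\ge k}\Pi_Uf^j,\qquad \tilde f^{k+1}=\Pi_{U^\perp}f^k,\qquad \|w^{k+1}\|\le\zeta_k .
$$

It suffices to show that some $\zeta_k$ is zero. Suppose not. Since $\zeta_k^{1/k}\to0$, there is a subsequence along which $\zeta_{k+1}=o(g_k)$ and $f^k/g_k$ converges to a unit vector $\hat f$. By (6), $\langle\hat f,z'\rangle\ge0$ for all $z'\in\mathcal B$.

First take $z'=p^{k+1}=w^{k+2}-\Pi_{U^\perp}f^k$. Along the subsequence,

$$
0\le\langle\hat f,p^{k+1}\rangle/g_k\to-\|\Pi_{U^\perp}\hat f\|^2,
$$

so $\hat f\in U$. Next take $z'=p^{k-1}$, for which $\Pi_Up^{k-1}=\Pi_Uw^k$. Along the subsequence,

$$
0\le\langle\hat f,p^{k-1}\rangle/g_k=-\sum_{j\ge k}\langle\hat f,f^j\rangle/g_k\to-1,
$$

which is a contradiction. ∎

These results carry over to the primal-dual hybrid gradient method, which solves no linear systems, through the equivalence in [16].

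**Corollary 3.5.** *Let $X$ and $C$ be closed convex sets and let $\|A\|\le1$. Suppose that $C$ contains the ball of radius $\rho$ about $A\hat x$ for some $\hat x\in X$. Put $\chi=\|x^0-\hat x\|/\rho$ and, starting from $y^0=0$, iterate*

$$
x^{k+1}=\Pi_X(x^k-A^\top y^k),\qquad y^{k+1}=(I-\Pi_C)\big(y^k+A(2x^{k+1}-x^k)\big).
$$

*Then $x^k$ converges to some $x^\infty\in X$ with $Ax^\infty\in C$. For any positive integer $N\ge24\chi$ we have $\|x^{k+1}-x^\infty\|\le2^{-\lfloor k/N\rfloor}\|x^0-x^\infty\|$. If $X$ is affine, convergence is finite.*

*Proof.* Let $B=[\,A\ \ (I-AA^\top)^{1/2}\,]$, so that $BB^\top=I$. Put $\mathcal A=X\times\{0\}$ and $\mathcal B=\{w\mid Bw\in C\}$. Then $\mathcal B$ contains the ball of radius $\rho$ about $(\hat x,0)$, and $\Pi_{\mathcal B}(w)=w-B^\top(I-\Pi_C)(Bw)$. By induction, $w^k=(x^k,0)-B^\top y^k$ is the DR sequence for these sets, with $\tilde p^k=(x^{k+1},0)$. Apply Theorems 3.1 and 3.4. ∎

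## 4 The homogeneous embedding for QCPs

Consider the QCP

$$
\text{minimize }\ \tfrac12x^\top Px+c^\top x\qquad\text{subject to }\ Ax+s=b,\ \ s\in\mathcal K,
$$

where $P\succeq0$, $A\in\mathbb R^{m\times n}$, and $\mathcal K$ is a closed convex cone. We call $y$ an *$\epsilon$-certificate* of infeasibility if

$$
b^\top y<0,\qquad\max\{\|A^\top y\|,\ \operatorname{dist}(y,\mathcal K^*)\}\le\epsilon\,|b^\top y| .
$$

### 4.1 The embedded iteration

The algorithm of [17] is iteration (1) started at $w^0=(0,0,1)$. The operator $G$ is the normal cone of $\mathbb R^n\times\mathcal K^*\times\mathbb R_+$. The operator $F=\mathcal Q$ is shown there to be maximal monotone. It relates $\tilde u=(\tilde x,\tilde y,\tilde\tau)$ to $\tilde v=(\tilde\xi,\tilde s,\tilde\kappa)$ exactly when, for some scalar $\gamma$,

$$
\begin{gathered}
\tilde\xi=P\tilde x+A^\top\tilde y+c\tilde\tau,\qquad \tilde s=b\tilde\tau-A\tilde x,\qquad \tilde\kappa=-c^\top\tilde x-b^\top\tilde y-\gamma,\\
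\tilde\tau\ge0,\qquad\gamma\ge0,\qquad\tilde\tau\gamma=\tilde x^\top P\tilde x .
\end{gathered}\tag{9}
$$

Thus $\tilde u^k$ and $\tilde v^k=w^k-\tilde u^k$ satisfy (9). Put $v^k=\tilde v^k+e^k$, so that $u^k-v^k=\tilde u^k-\tilde v^k$. By the Moreau decomposition, $u^k=(x^k,y^k,\tau^k)$ and $v^k=(0,s^k,\kappa^k)$ satisfy

$$
\mathcal K^*\ni y^k\perp s^k\in\mathcal K,\qquad0\le\tau^k\perp\kappa^k\ge0. \tag{10}
$$

Write $w=(w_x,w_y,\eta)$ and $e=(e_x,e_y,e_\eta)$. The last coordinate of (1) reads $\tau^k=\max\{2\tilde\tau^k-\eta^k,0\}$ and $\eta^{k+1}=\max\{\tilde\tau^k,\eta^k-\tilde\tau^k\}$. It follows that

$$
\eta^k\ge2^{-k},\qquad\tau^k\le2\tilde\tau^k. \tag{11}
$$

### 4.2 QCP feasibility

**Corollary 4.1.** *Let $P=0$ and $c=0$. Suppose that $\mathcal K$ contains the ball of radius $\rho\le1$ about $\hat s=b-A\hat x$. Then the embedded iteration has halving time $24\|(\hat x,\hat s)\|/\rho$. After finitely many steps $\tau^k>0$ and $x^k/\tau^k$ is exactly feasible.*

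*Proof.* Let $\mathcal A=\{(x,s,\tau)\mid Ax+s=b\tau,\ \tau\ge0\}$ and $\mathcal B=\mathbb R^n\times\mathcal K\times\mathbb R_+$. Take the points $\tilde p=(\tilde x,\tilde s,\tilde\tau)\in\mathcal A$ and $p=(x,s,\tau)\in\mathcal B$. Then (9) and (10) imply (6), so $w^k$ is the DR sequence for these two sets. Theorem 3.1 with $z=(\hat x,\hat s,1)$ gives the halving time.

Theorem 3.3 gives $\delta_k^{1/k}\to0$, so (11) forces $\eta^\infty>0$. For large $k$ we therefore have $\tilde\tau^k>0$ and $\gamma^k=0$. From then on the iteration is unchanged if $\mathcal A$ is replaced by the subspace $\{Ax+s=b\tau\}$, and Theorem 3.4 applies. ∎

### 4.3 QCP infeasibility

We normalize the data so that $\|A\|\le1$ and $\|b\|\le1$. We call the QCP *stably infeasible* if the following two conditions hold for some $\sigma,\rho\in(0,1]$.

1. $\|Ax\|\ge\sigma\|x\|$ for all $x$.
2. There is a unit vector $y^\star$ with $A^\top y^\star=0$ and $b^\top y^\star\le-\rho$, such that $\mathcal K^*$ contains the ball of radius $\rho$ about $y^\star$.

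A change of variables in $x$ makes $\sigma=1$ without affecting $\rho$.

These conditions hold for every problem that stays infeasible under small perturbations of $A$, provided that $\mathcal K$ is pointed. (Pointed cones include products with the zero cone, so equality constraints are allowed.) To see this, suppose that $b\tau-Ax\in\mathcal K$ for some $(x,\tau)\ne0$ with $\tau\ge0$. If $\tau>0$ the problem is feasible. If $\tau=0$ it becomes feasible when $A$ is replaced by $A+tbx^\top$, for any $t>0$. So no such $(x,\tau)$ exists. Then $A$ is injective, and the subspace $\{(b\tau-Ax,\tau)\}$ meets $\mathcal K\times\mathbb R_+$ only at the origin. By separation, its orthogonal complement $\{(y,-b^\top y)\mid A^\top y=0\}$ meets the interior of $\mathcal K^*\times\mathbb R_+$.

**Theorem 4.2.** *Let the QCP be stably infeasible, and put $\chi=1/(\sigma\rho)$ and $\omega=\|P\|+\|c\|$. Then the embedded iteration has halving time*

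$$
T=416\,(\chi+\sigma^{-2}+\omega\chi^2).
$$

*Its limit is $w^\infty=(0,y^\infty,\eta^\infty)$, where $y^\infty\in\mathcal K^*$, $A^\top y^\infty=0$ and $-b^\top y^\infty\ge\eta^\infty\ge0$.*

*Proof.* We reverse the roles used in Corollary 4.1, so that the certificate is the point:

$$
\tilde p=(\tilde\xi,\tilde y,\tilde\kappa),\qquad p=(0,y,\kappa),\qquad\tilde f=(\tilde x,\tilde s,\tilde\tau),\qquad f=(x,s,\tau).
$$

Put $g_k=\|s^k\|+\tilde\tau^k$. By (9),

$$
e_y^k=s^k-\tilde s^k=s^k-b\tilde\tau^k+A\tilde x^k. \tag{12}
$$

Taking the inner product with $y^\star$ gives $\langle y^\star,e_y^k\rangle\ge\rho g_k$, and so

$$
\sum_{j\ge k}g_j\le\delta_k/\rho. \tag{13}
$$

Summing (12) over $k\le j<N$ gives

$$
\sigma\Big\|\sum_{j=k}^{N-1}\tilde x^j\Big\|\le\sum_{j=k}^{N-1}g_j+\|w^N-w^k\|. \tag{14}
$$

We have $x^j=\tilde x^j+e^j_x$, and $\|(s^j,\tau^j)\|\le2g_j$ by (11). Hence

$$
\Big\|\sum_{j=k}^{N-1}f^j\Big\|\le\frac3\sigma\sum_{j=k}^{N-1}g_j+\frac2\sigma\|w^N-w^k\|. \tag{15}
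$$

It remains to bound $\Gamma_{ij}$. By (10), $\langle f^i,p^j\rangle\ge0$, with equality for $i=j$. By (9),

$$
\langle\tilde f^i,\tilde p^j\rangle=(\tilde x^i)^\top P\tilde x^j+\tilde\tau^jc^\top\tilde x^i-\tilde\tau^ic^\top\tilde x^j-\tilde\tau^i\gamma^j, \tag{16}
$$

which vanishes for $i=j$. Thus $-\Gamma_{ij}$ is at most the sum of the first three terms on the right of (16).

By (13) and (14), any sum of consecutive vectors $\tilde x^j$ with $j\ge k$ has norm at most $3\chi\delta_k$. Also $2\sum_{j<i}(\tilde x^i)^\top P\tilde x^j\le\|P\|\,\|\sum_j\tilde x^j\|^2$, since $P\succeq0$. In each of the two terms that involve $c$, we sum over the index of $\tilde x$ first. This gives

$$
-2\!\!\sum_{k\le j<i<N}\!\!\Gamma_{ij}\le\|P\|(3\chi\delta_k)^2+4\|c\|\,\frac{\delta_k}{\rho}\,3\chi\delta_k\le12\,\omega\chi^2\delta_k^2 .
$$

Lemma 2.2 with $\mu=3\chi$, $\nu=2/\sigma$ and $\Lambda=12\omega\chi^2$ gives the halving time. By (15) the forces tend to zero, so both points tend to $w^\infty$. Passing to the limit in (9) and (10) gives the remaining claims. ∎

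### 4.4 Eliminating the pathological limit

The limit is a certificate only if $b^\top y^\infty$ is strictly negative. The embedding can have nonzero fixed points with $b^\top y=0$, so this requires proof.

**Theorem 4.3.** *If the QCP is stably infeasible, then $\beta=-b^\top y^\infty>0$.*

*Proof.* Suppose that $\beta=0$. Then $\eta^k$, $\kappa^k$ and $\gamma^k$ all tend to zero. We keep the decomposition of the last proof, but now put

$$
g_k=\|s^k\|+\tilde\tau^k+\gamma^k .
$$

Each term is a Lipschitz function of $w^k$ that vanishes at $w^\infty$. So $g_k=O(\delta_k)$, and Theorem 4.2 gives $r=\limsup\zeta_k^{1/k}<1$.

*The recursion.* We first check the hypothesis of Lemma 2.3. By (9), $\|P\tilde x^k\|^2\le\|P\|\tilde\tau^k\gamma^k$, so $P\tilde x^k=O(g_k)$. Hence $\tilde v^k=Q\tilde u^k+O(g_k)$, where $Q$ is the skew-symmetric matrix

$$
Q=\begin{bmatrix}0&A^\top&c\\-A&0&b\\-c^\top&-b^\top&0\end{bmatrix}.
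$$

It follows that $\tilde u^k=(I+Q)^{-1}w^k+O(g_k)$. Since $\tilde f^k\to0$, this shows that $\tilde f^k$ is admissible. With $\Sigma=\operatorname{diag}(I,I,-1)$ we have

$$
2w^{k+1}-w^k=u^k+v^k=\Sigma(\tilde u^k-\tilde v^k)+2(0,s^k,\tau^k).
$$

By (11) the last term is $O(g_k)$. So Lemma 2.3 applies with the orthogonal matrix $R=\Sigma(I-Q)(I+Q)^{-1}$. Its part (a), together with (11), gives

$$
2^{-k-\ell}\le\sum_ih_i\eta^{k+i}=O(\zeta_k).
$$

Thus $1/2\le r<1$, and the map $\mathbf E$ exists. As before, $\mathbf Ey$ and $\mathbf E\tilde y$ denote its values on the centered sequences.

*The two signs.* We have $\mathbf Es\in\mathcal K$. Moreover, $\langle s^k,y^\infty\rangle=\langle s^k,y^\infty-y^k\rangle=o(\zeta_k)$, so $\langle\mathbf Es,y^\infty\rangle=0$. It follows that $\langle\mathbf Es,y^j-y^\infty\rangle\ge0$ for every $j$, and hence $\langle\mathbf Es,\mathbf Ey\rangle\ge0$. Since also $\mathbf E\tau\ge0$ and $\mathbf E\kappa\ge0$, we conclude that

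$$
\langle\mathbf Ef,\mathbf Ep\rangle\ge0 .
$$

Because $A^\top y^\infty=0$ and $b^\top y^\infty=0$, centering $\tilde y^k$ does not alter the three linear equations in (9). They therefore remain true after $\mathbf E$ is applied. The triples $(\tilde x^k,\tilde\tau^k,\gamma^k)$ lie in the closed convex cone $\{(x,\tau,\gamma)\mid x^\top Px\le\tau\gamma,\ \tau,\gamma\ge0\}$, and so does their image under $\mathbf E$. The computation in (16) then gives

$$
\langle\mathbf E\tilde f,\mathbf E\tilde p\rangle=(\mathbf E\tilde x)^\top P\,\mathbf E\tilde x-\mathbf E\tilde\tau\;\mathbf E\gamma\le0 .
$$

*The contradiction.* By Lemma 2.4, $\mathbf E$ sends all points and forces to zero. In particular $\mathbf Es=0$ and $\mathbf E\tilde\tau=0$, and the third equation of (9) gives $\mathbf E\gamma=0$. But $\langle y^\star,s^k\rangle+\tilde\tau^k+\gamma^k\ge\rho g_k$, and $\mathbf Eg>0$. This is a contradiction. ∎

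### 4.5 Final iteration bounds

**Corollary 4.4.** *Let the QCP be stably infeasible and let $0<\epsilon\le1$.*

*(a) The iterate $y^k$ is an $\epsilon$-certificate for all $k\ge\lceil T\rceil\,\lceil\log_2(4/(\beta\epsilon))\rceil$.*

*(b) If $P=0$ and $c=0$, then the sum $Y^k=y^0+\dots+y^{k-1}$ is an $\epsilon$-certificate for all $k\ge\lceil T\rceil\,\lceil\log_2(6/\epsilon)\rceil$.*

*Proof.* The origin is a fixed point, so $\|w^\infty\|\le\|w^0\|=1$ and $\delta_0\le2$.

(a) Here $\delta_k\le\beta\epsilon/2$ and $\|y^k-y^\infty\|\le\delta_k$. So $y^k\in\mathcal K^*$ satisfies $\|A^\top y^k\|\le\beta\epsilon/2$ and $-b^\top y^k\ge\beta/2$.

(b) By (9) and (10), $A^\top y^j=A^\top e_y^j-e_x^j$ and $-b^\top y^j\ge-e_\eta^j-b^\top e_y^j$. Summing over $j<k$ gives

$$
A^\top Y^k=A^\top w_y^k-w_x^k,\qquad-b^\top Y^k\ge1-\eta^k-b^\top w_y^k .
$$

The description of $w^\infty$ in Theorem 4.2 now yields $\|A^\top Y^k\|\le\sqrt2\,\delta_k$ and $-b^\top Y^k\ge1-\sqrt2\,\delta_k$. Since $Y^k\in\mathcal K^*$ and $\delta_k\le\epsilon/3$, the claim follows. ∎

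With $\sigma=1$ the bound in (b) is $O(\rho^{-1}\log(1/\epsilon))$, for every cone and in every dimension. It can be used for any linear cone program, because the matrix factorized in [17] does not involve $c$. A solver can therefore run a second sequence with $c=0$ using the same factorization, at twice the cost per iteration.

## 5 Comparing the embedding to direct splitting

The direct method considered in [17] starts at $w^0=0$ and iterates

$$
\tilde u^k=(I+M)^{-1}(w^k-q),\qquad u^k=\Pi_{\mathbb R^n\times\mathcal K^*}(2\tilde u^k-w^k),\qquad w^{k+1}=w^k+u^k-\tilde u^k, \tag{17}
$$

where $M=\begin{bmatrix}P&A^\top\\-A&0\end{bmatrix}$ and $q=(c,b)$. Certificates are formed from differences, averages or rescalings of the $y$-components of its iterates. The following lower bound covers all of these rules at once.

**Theorem 5.1.** *For each $0<\epsilon\le1/24$ there is a quadratic program with one variable, three inequalities, $\sigma=1$, $\rho=1/3$ and $\omega=5/2$, with the following two properties.*

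1. *No linear combination of the $y$-components of $w^k,\tilde u^k,u^k$ in (17), over $k\le1/(12\epsilon)-2$, is an $\epsilon$-certificate.*
2. *The iterate $y^k$ of the embedding is an $\epsilon$-certificate for all $k\ge C\log(1/\epsilon)$, where $C$ is an absolute constant.*

*Proof.* For $t\in[0,1/24]$ let $a=(2,-2,1)/3$ and $\hat y=(\frac12+t,\frac12,-2t)$. Take

$$
P=2,\qquad c=\tfrac12,\qquad A=a,\qquad b=-\hat y-a/2,\qquad\mathcal K=\mathbb R^3_+ .
$$

Then $\|a\|=1$, $a\perp\hat y$, $\|\hat y\|^2\le3/4$ and $\|b\|\le1$. The unit vector $y^\star=(1,2,2)/3$ satisfies $a^\top y^\star=0$ and $b^\top y^\star=t-\frac12\le-\frac13$. So the parameters are as stated. The problem in the theorem is the one with $t=\epsilon$.

*The direct method.* Let $z_0=(0,\hat y)$ and $z_1=\frac12(-1,a)$. Then $-q=z_0+z_1$, $Mz_0=0$ and $Mz_1=z_1$. Suppose that $w^k=kz_0+(1-2^{-k})z_1$, which is true at $k=0$. Then

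$$
\tilde u^k=(k+1)z_0+(1-2^{-k-1})z_1,\qquad2\tilde u^k-w^k=(k+2)z_0+z_1 .
$$

The $y$-component of the last vector is $(k+2)\hat y+a/2$, which is nonnegative as long as $k+2\le1/(12\epsilon)$. In that case the projection has no effect and $w^{k+1}=\tilde u^k$. By induction, all the $y$-components in question lie in the span of $\hat y$ and $a$.

Suppose that $y=\lambda_0\hat y+\lambda_1a$ is an $\epsilon$-certificate, scaled so that $-b^\top y=\lambda_0\|\hat y\|^2+\lambda_1/2=1$. Then $|\lambda_1|=|a^\top y|\le\epsilon$, which forces $\lambda_0\ge1$. The third coordinate of $y$ is thus at most $-2\epsilon+\epsilon/3<-\epsilon$. This contradicts $\operatorname{dist}(y,\mathbb R^3_+)\le\epsilon$.

*The embedding.* Each iterate depends continuously on $t$, by the explicit formula for the resolvent of $\mathcal Q$ in [17, §5.1]. By Theorem 4.2 the iterates converge uniformly in $t$, so $\beta$ is continuous on $[0,1/24]$. By Theorem 4.3 it is positive there, and hence bounded below by a positive constant. Corollary 4.4(a) completes the proof. ∎

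When $\epsilon$ is a power of two, the data have $O(\log(1/\epsilon))$ bits. The iteration count is then linear in the input length for the embedding and exponential for the direct method.

## 6 Conclusion

We showed that unmodified DR splitting has the optimal dependence on the condition number for strictly feasible convex feasibility problems, and that it terminates finitely for an affine set meeting the interior of a convex set. The homogeneous embedding gives the search for a certificate the same structure. This yields linear convergence to a valid certificate over any pointed cone, and an exponential separation from detection by diverging iterates.

Several questions remain open. We have no bound on the step at which finite termination occurs. We have no explicit lower bound on $\beta$, which enters the bound of Corollary 4.4(a) through its logarithm. We have not shown that the term $\omega\chi^2$ in Theorem 4.2 is necessary. Finally, we treated primal infeasibility only, and not unboundedness.

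## References

1. E. D. Andersen and Y. Ye, *On a homogeneous algorithm for the monotone complementarity problem*, Math. Program., 84 (1999).
2. D. Applegate, M. Díaz, H. Lu, and M. Lubin, *Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming*, SIAM J. Optim., 34 (2024).
3. D. Applegate, O. Hinder, H. Lu, and M. Lubin, *Faster first-order primal-dual methods for linear programming using restarts and sharpness*, Math. Program., 201 (2023).
4. G. Banjac, *Homogeneous self-dual embedding via perspective functions*, arXiv:2607.22278, 2026.
5. G. Banjac, P. Goulart, B. Stellato, and S. Boyd, *Infeasibility detection in the alternating direction method of multipliers for convex optimization*, J. Optim. Theory Appl., 183 (2019).
6. H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, *The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle*, J. Approx. Theory, 185 (2014).
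7. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
8. H. H. Bauschke and M. N. Dao, *On the finite convergence of the Douglas-Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces*, SIAM J. Optim., 27 (2017).
9. H. H. Bauschke, M. N. Dao, D. Noll, and H. M. Phan, *On Slater's condition and finite convergence of the Douglas-Rachford algorithm for solving convex feasibility problems in Euclidean spaces*, J. Global Optim., 65 (2016).
10. H. H. Bauschke, D. Noll, and H. M. Phan, *Linear and strong convergence of algorithms involving averaged nonexpansive operators*, J. Math. Anal. Appl., 421 (2015).
11. L. Ding, H. Lu, and J. Yang, *On the local linear convergence of operator splitting methods for conic programming*, arXiv:2608.16054, 2026.
12. I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347, 2026.
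13. Y. Liu, E. K. Ryu, and W. Yin, *A new use of Douglas-Rachford splitting for identifying infeasible, unbounded, and pathological conic programs*, Math. Program., 177 (2019).
14. T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Canad. J. Math., 6 (1954).
15. A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).
16. D. O'Connor and L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas-Rachford splitting*, Math. Program., 179 (2020).
17. B. O'Donoghue, *Operator splitting for a homogeneous embedding of the linear complementarity problem*, SIAM J. Optim., 31 (2021); arXiv:2004.02177.
18. B. O'Donoghue, E. Chu, N. Parikh, and S. Boyd, *Conic optimization via operator splitting and homogeneous self-dual embedding*, J. Optim. Theory Appl., 169 (2016).
19. J. Park and E. K. Ryu, *Accelerated infeasibility detection of constrained optimization and fixed-point iterations*, ICML, 2023.
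20. S. J. Patterson, *The limit set of a Fuchsian group*, Acta Math., 136 (1976).
21. H. M. Phan, *Linear convergence of the Douglas-Rachford method for two closed sets*, Optimization, 65 (2016).
22. O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, ICML, 2013.
23. N. Soheili and J. Peña, *A smooth perceptron algorithm*, SIAM J. Optim., 22 (2012).
24. J. E. Spingarn, *A primal-dual projection method for solving systems of linear inequalities*, Linear Algebra Appl., 65 (1985).
25. G. Wang, R. Hanashiro, E. Guha, and J. Abernethy, *On accelerated perceptrons and beyond*, ICLR, 2023.
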